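# One Octave, One Budget: Grid Search Is Optimal among Fixed-Step Stochastic Methods

Claude

*Autonomous unpublished manuscript*

## Abstract

Dahan and Levy showed that, on a bounded convex domain, a double momentum method can use one learning rate at every noise level and tolerates a polynomially wide range of rates. They asked whether non-convex problems admit a similar method. We prove that no *fixed-step* method has these properties, whatever its momentum, schedule, restarts and two-point variance reduction. On smooth non-convex problems that a tuned method solves with $O(n)$ samples, succeeding over a range of learning rates of ratio $\rho\ge2$ takes $\Theta(n\log\rho)$ samples. Grid search is therefore optimal, even if the best point in the span of all observed gradients is selected for free. Consequently, not knowing the noise costs a factor $\Theta(\log T)$ in the sample budget $T$. For unconstrained convex problems the same holds up to a doubly logarithmic factor. We also give a counterexample to the accelerated theorem of Dahan and Levy, and a projected method that attains its rate.

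## 1 Introduction

The best learning rate for SGD depends on the noise, so it is usually found by trying a geometric grid. The $\mu^2$-SGD method of Dahan and Levy (2025), cited below as [DL], suggests that this expense can be avoided without any adaptive rule. It combines Anytime averaging (Cutkosky, 2019) with the STORM estimator (Cutkosky and Orabona, 2019), using coefficients fixed in advance. Its *stability ratio*, the ratio between the largest and smallest learning rates that attain its guarantee, grows polynomially in the number of samples.

The analysis in [DL] uses convexity and a projection onto a bounded set. Their deep learning variant uses neither, and their conclusion asks for a non-convex method with similar guarantees.

**Focusing on Fixed-Step Methods:** We consider every method whose queries are predetermined linear combinations of past stochastic gradients, with two simultaneous queries per sample. Such a method can share gradients among many step sizes. It can also use the nonlinearity of the gradient oracle as a comparator, so it might imitate a bisection search over learning rates. A lower bound has to exclude both possibilities.

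**Contributions.**

- **Non-convex problems:** Each doubling of the range of successful learning rates costs a constant fraction of a full tuned run (Thm. 4.1). The price of not knowing the noise is $\Theta(\log T)$ (Thm. 4.3). This answers the question of [DL] negatively for fixed-step methods.
- **Unconstrained convex problems:** The price is $\Omega(\log T/\log\log T)$, even when every sample is smooth (Thms. 4.2 and 4.3). With a projection there is no price, and the stability ratio on the same instances is infinite (Thm. 5.2).
- **The accelerated method:** $\mu^2$-ExtraSGD can fail to converge on two one-dimensional convex quadratics (Thm. 5.1). Hence [DL, Thm. 5.2] is false as stated. Our Thm. 5.2 recovers its rate with a different update.

The main tool is a noise field under which the geometry of *every* fixed-step method is approximately monotone in the learning rate.

**Related Work:** Grid search underlies many tuning-free upper bounds (Attia and Koren, 2024; Khaled and Jin, 2024; Zhao et al., 2026). For projected convex SGD, Attia and Koren (2025) show that annealing tolerates a misspecification $\rho$ with $O(\log\rho)$ times more samples. Their lower bounds concern the constant and inverse-square-root schedules.

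Carmon and Hinder (2024) bound the price of adaptivity for arbitrary algorithms on non-smooth convex problems. At constant success probability, an unknown distance to the optimum has a doubly logarithmic price, nearly attained by bisection (Carmon and Hinder, 2022). Their hard instances are one-dimensional, so the difficulty disappears when selection from the span is free. Other lower bounds for predetermined coefficients concern noiseless problems or a given noise level (Arjevani and Shamir, 2016; Drori and Shamir, 2020; Grimmer and Shen, 2026). We know of no earlier bound on the learning-rate range of general fixed-step methods.

We borrow zero-chains from Carmon et al. (2020), and hiding gradients in rare samples from Arjevani et al. (2023). Yoon and Loizou (2026) exhibit a related failure of same-sample extragradient for variational inequalities.

## 2 Setting

We minimize $f(x)=\mathbf E_z f(x;z)$ over $\mathbb R^d$, starting at the origin, from i.i.d. samples $z_1,\dots,z_T$.

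**Assumptions.** The objective $f$ is $L$-smooth and $f(0)-\inf f\le\Delta$. As in [DL], the noise $\xi(x;z)=\nabla f(x;z)-\nabla f(x)$ satisfies
$$\mathbf E\|\xi(x;z)\|^2\le\sigma^2,\qquad \mathbf E\|\xi(x;z)-\xi(x';z)\|^2\le\sigma_L^2\|x-x'\|^2 .$$
The setting of [DL] also has smooth samples $f(\cdot;z)$. We state explicitly when this holds. In convex problems, $D$ bounds the norm of a minimizer and $\tilde\sigma^2=32D^2\sigma_L^2+2\sigma^2$.

**Fixed-step methods.** Round $i\in[T]$ consists of the two queries $t=2i-1,2i$, with
$$x_t=-\eta\sum_s h_{ts}\,g_s,\qquad g_t=\nabla f(x_t;z_i).$$
The real coefficients $h_{ts}$ vanish unless $s$ belongs to an earlier round than $t$. They are otherwise arbitrary, and may be drawn from a finite set independently of the samples. We write $\mathrm{Span}(\eta)$ for the span of $g_1,\dots,g_{2T}$ at learning rate $\eta$. Our lower bounds hold for all its points simultaneously.

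The class contains minibatch SGD, heavy-ball and Nesterov momentum, streaming SARAH, non-adaptive STORM and unprojected $\mu^2$-SGD, with any schedules and restarts. It excludes projection, clipping, adaptive step sizes and reuse of a sample in later rounds.

**Notation:** Our benchmark rates are
$$\mathcal R(T)=\frac{L\Delta}{T}+\frac{\sigma_L\Delta}{\sqrt T}+\frac{\sigma^2}{T},\qquad \mathcal R_{\rm cvx}(T)=\frac{LD^2}{T^2}+\frac{\tilde\sigma D}{\sqrt T}.$$
The second is the accelerated excess-loss rate of [DL]. The first is the non-convex counterpart of their $\mu^2$-SGD rate, for $\|\nabla f\|^2$. A tuned fixed-step method attains it (App. C).

## 3 Hardness Mechanisms

Both lemmas of this section are proved in App. A.

### 3.1 Mechanism I: Tagged Noise

We work in a Hilbert space and pass to finite dimension at the end. Let $\mathcal Y=\mathcal Y_1\oplus\dots\oplus\mathcal Y_M$, where each summand is a copy of $\ell_2$. For $q=(a,y)\in\mathbb R\oplus\mathcal Y$ write $r=\|q\|$, and let $e=(1,0)$.

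Let $\tau_m(q)\in\mathcal Y_m$ be a copy of the Gaussian feature map $\exp(-r^2/2)\,(q^{\otimes j}/\sqrt{j!})_{j\ge0}$. Then
$$\langle\tau_m(q),\tau_m(q')\rangle=\exp(-\|q-q'\|^2/2).$$
This identity and its derivatives give $\|\tau_m\|=1$, $\|D\tau_m[u]\|=\|u\|$ and $\|D^2\tau_m[u,u]\|=\sqrt3\|u\|^2$. Hence the *tag*
$$\phi_m(q)=\frac{\langle\tau_m(q),y_m\rangle}{\sqrt{1+\|y_m\|^2}}$$
has gradient and Hessian bounded by an absolute constant. Moreover,
$$\nabla\phi_m(q)=\tau_m(q)\quad\text{whenever }y_m=0.\tag{1}$$

In our instances a sample is *active* with probability $1/n$. An active sample has an independent uniform label $m\in[M]$ and sign $\varsigma\in\{\pm1\}$, and its loss includes the mean-zero term $n\varsigma\phi_m$. Let $S$ be the set of queries in active rounds and let $N=|S|$, so that $\mathbf EN=2T/n$.

Fix the coefficients and the samples, and suppose the active labels are distinct. Given a 1-Lipschitz function $\chi$ of $q$ with values in $[0,1]$, define the *reference run* at learning rate $2^\lambda$ by
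$$q_t^\lambda=-2^\lambda n\sum_{s\in S}h_{ts}\Big(\chi(q_s^\lambda)\,e+\varsigma_s\tau_{m_s}(q_s^\lambda)\Big),\qquad r_t^\lambda=\|q^\lambda_t\|\qquad(t\in S).\tag{2}$$
Here $m_s$ and $\varsigma_s$ belong to the round of $s$.

**Lemma 3.1 (Monotonicity).** *Let $\lambda\le\lambda'$ and $k\ge1$. Suppose that $\chi(q_s^\lambda)\ne\chi(q_s^{\lambda'})$ for at most $k$ queries $s\in S$, and that $4^{\lambda'-\lambda}\ge52k$. Then for all $t\in S$,*
$$(r_t^{\lambda'})^2\ge\frac{4^{\lambda'-\lambda}}{52k}\,(r_t^\lambda)^2 .$$

The loss depends only on the number of queries at which $\chi$ changes. It does not compound over rounds.

### 3.2 Mechanism II: A Zero-Chain with Bounded Gradient

The gradient of the usual zero-chain grows with its length. We need a uniform bound in order to hide the entire objective in the active samples.

**Lemma 3.2.** *For each $k\ge1$ there is a smooth $F_k:\mathbb R^k\to\mathbb R$, with $F_1=\sin$, such that:*

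1. *$|F_k|\le32^k$, and its gradient and Hessian are bounded by an absolute constant.*
2. *If $v_j=0$, then $\partial_lF_k(v)=0$ for all $l>j$.*
3. *If $v_k=0$, then $\|\nabla F_k(v)\|>1/3$.*

## 4 Our Results: The Cost of Stability

Below, $C_0\ge1$ is an absolute constant. In the first two theorems we fix an integer $n\ge2$, a finite non-empty set $\Lambda\subset\mathbb Z$, and a fixed-step method with $T$ samples.

**Theorem 4.1 (Non-convex problems).** *There is a problem with $L\le C_0$, $\Delta\le5$, $\sigma^2,\sigma_L^2\le C_0n$ and $C_0n$-smooth samples such that*
$$\sum_{\lambda\in\Lambda}\Pr\Big[\exists x\in\mathrm{Span}(2^\lambda):\ \|\nabla f(x)\|\le\tfrac16\Big]\le170\,\frac Tn .$$

**Theorem 4.2 (Convex problems).** *There is a problem with convex $f$, $L\le C_0$, $D\le4$, $\sigma^2,\sigma_L^2\le C_0n$ and $C_0n\sqrt{|\Lambda|}$-smooth samples such that*
$$\sum_{\lambda\in\Lambda}\Pr\Big[\exists x\in\mathrm{Span}(2^\lambda):\ f(x)-\min f<\tfrac12\Big]\le\big(16+2\log_2|\Lambda|\big)\frac Tn .$$

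**Stability of fixed-step methods.** Suppose a method succeeds with probability at least $1/2$ on all problems with the parameters of Thm. 4.1, for every $\eta\in[\eta^{\min},\rho\eta^{\min}]$. Absorbing $\eta^{\min}$ into the coefficients gives
$$T\ge\frac{n\log_2\rho}{340}.$$
Grid search achieves $T=O(n\log 2\rho)$ (App. C). Thus, once $T/n$ exceeds a constant, the best stability ratio is $2^{\Theta(T/n)}$. A method whose budget is within a constant of the tuned budget has ratio $O(1)$.

Rescaling turns the unknown learning rate into unknown noise.

**Theorem 4.3 (Unknown noise).** *There is an absolute $c>0$ such that the following holds for all large $T$. Fix $L,\Delta,D>0$, a fixed-step method with $T$ samples, and its learning rate.*

*(a) There is a problem with parameters $L,\Delta$ and some $\sigma$ and $\sigma_L\le L$ on which, with probability at least $1/2$, every point of the span satisfies*
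$$\|\nabla f(x)\|^2\ge c\,\mathcal R(T/\log T).$$
*Conversely, one fixed-step method, depending only on $L$ and $T$, has $\mathbf E\min_t\|\nabla f(x_t)\|^2=O(\mathcal R(T/\log T))$ whenever $\sigma_L\le L$.*

*(b) There is a convex problem with $L$-smooth samples and a minimizer of norm at most $D$ on which, with probability at least $1/2$, every point of the span satisfies*
$$f(x)-\min f\ge c\,\mathcal R_{\rm cvx}\big(T\log\log T/\log T\big).$$

Theorems 4.2 and 4.3 are proved in Apps. B and C.

### 4.1 Proof of Thm. 4.1

The objective is linear near the origin and has a separate chain in each of a sequence of shells. Distant shells have longer chains. We show that at all but $O(N)$ learning rates, no shell receives enough active queries to finish its chain.

**Part 1: The instance.** Fix a smooth nondecreasing $\Theta$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and has $\Theta'\le2$. Put $\chi(q)=1-\Theta(r/2-1)$. This function is 1-Lipschitz, equals $1$ for $r\le2$, and vanishes for $r\ge4$.

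Let $I=2T+1$. For $2\le i\le I$, draw $R_i$ uniformly from $[32^{2i},2\cdot32^{2i}]$, and call $[R_i,R_i+32^i]$ the $i$-th *ramp*. Define
$$\theta_1(r)=\Theta(r-1),\qquad\theta_i(r)=\Theta\Big(\frac{r-R_i}{32^i}\Big),\qquad\theta_{I+1}=0,\qquad\psi_i=\theta_i-\theta_{i+1}.$$
The $\psi_i$ are nonnegative and vanish for $r\le1$. At most two are nonzero at any $r$, and they sum to $1$ for $r\ge2$. For $i<I$, the function $\psi_i$ vanishes beyond $3\cdot32^{2i+2}\le2^{25i}$.

With additional variables $v^i\in\mathbb R^i$, set
$$f(q,v)=\chi(q)\,a+\psi_1(r)F_1(v^1)+\sum_{i=2}^I\psi_i(r)\big(32^i+F_i(v^i)\big).$$
Then $f(0)=0$ and $f\ge-5$. The first two derivatives of $\psi_i$ are $O(32^{-i})$, so Lemma 3.2 bounds the gradient and Hessian of $f$ by an absolute constant.

An active sample has loss $n(f+\varsigma\phi_m)$, and every other sample has loss $0$. The mean is $f$. An active loss has gradient and Hessian $O(n)$ and occurs with probability $1/n$, which gives the stated noise bounds.

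Two active labels coincide with probability at most $T^2/M$. Choose $M$ so that this event contributes at most $T/n$ to the sum in the theorem. From now on, condition on the coefficients and on samples with distinct active labels. The reference runs (2) are then fixed, and they do not depend on the $R_i$.

**Part 2: Most learning rates leave the near shells almost empty.**

**Lemma 4.4.** *There is $\Lambda'\subseteq\Lambda$ with $|\Lambda\setminus\Lambda'|\le70N$ such that:*

1. *For $\lambda\in\Lambda'$ and every integer $j\ge1$, at most $j/26$ queries $t\in S$ have $1<r_t^\lambda\le2^j$.*
2. *$\sum_{\lambda\in\Lambda'}\sum_{t:\,r_t^\lambda>1}(r_t^\lambda)^{-1/2}\le7N$.*

*Proof.* For each $t\in S$ with $r_t^\lambda>1$ for some $\lambda\in\Lambda$, let $\lambda_t^-$ be the least such $\lambda$. Put
$$\lambda_t^+=\max\big(\{\lambda_t^-\}\cup\{\lambda\in\Lambda:r_t^\lambda<4\}\big),\qquad I_t=[\lambda_t^-,\lambda_t^+].$$
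Let $\nu(J)$ count the queries $s$ whose interval $I_s$ meets $J$.

On $\Lambda$, the value $\chi(q_s^\lambda)$ is $1$ to the left of $I_s$ and $0$ to its right. It is always $1$ if $s$ has no interval. Lemma 3.1 with $k=\nu([\lambda_t^-,\lambda])\ge1$ therefore gives
$$4^{\lambda-\lambda_t^-}\le52\,\nu([\lambda_t^-,\lambda])\,\max(1,r_t^\lambda)^2\qquad(\lambda\in\Lambda,\ \lambda\ge\lambda_t^-).\tag{3}$$
When the lemma's condition $4^{\lambda-\lambda_t^-}\ge52k$ fails, (3) is immediate. Taking $\lambda=\lambda_t^+$ shows that $I_t$ contains at most $1+\log_4(832\,\nu(I_t))\le6\nu(I_t)$ integers.

Choose a smallest subfamily of the intervals with the same union. Each $I_s$ meets at most three of its members. Indeed, if it met four, we could keep the ones extending farthest left and right and replace the others by $I_s$. So $\nu$ sums to at most $3N$ over the subfamily, and $\bigcup_tI_t$ contains at most $18N$ integers.

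Call $\lambda\in\Lambda$ *crowded* if $\nu([\lambda-j,\lambda])>j/52$ for some integer $j\ge0$. Suppose a crowded $\lambda$ lies in no $I_s$. Every interval meeting its window $[\lambda-j,\lambda]$ then ends inside the window, so
$$j+1\le52\,\#\{s:\lambda_s^+\in[\lambda-j,\lambda]\}.$$
Repeatedly take the window of the largest such $\lambda$ not yet covered. These windows are disjoint, so they contain at most $52N$ integers in total. Hence at most $70N$ values are crowded. Let $\Lambda'$ consist of the others.

If $\lambda\in\Lambda'$, $r_t^\lambda>1$ and $j=\lambda-\lambda_t^-$, then (3) gives $4^j\le j\,(r_t^\lambda)^2$. Therefore
$$(r_t^\lambda)^2\ge2^{\lambda-\lambda_t^-}.$$
So the queries counted in item 1 have $\lambda_t^-\in[\lambda-2j,\lambda]$, and there are at most $2j/52$ of them. In item 2, each $t$ contributes at most $\sum_{j\ge0}2^{-j/4}<7$. ∎

**Part 3: The true run follows the reference run.** A fixed radius $r$ can lie on the $i$-th ramp only if $32^{2i}\le r\le3\cdot32^{2i}$. This holds for at most one $i$, and the probability is then at most $32^{-i}\le\sqrt{3/r}$.

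Call $\lambda$ *blocked* if $\lambda\in\Lambda'$ and no $r_t^\lambda$ lies on a ramp. By Lemma 4.4, the expected number of unblocked values in $\Lambda$ is at most $70N+7\sqrt3N\le83N$.

Let $\lambda$ be blocked. By item 1 with $j=2$, no reference radius lies in $(1,4]$. Hence $\nabla_qf=\chi e$ at every reference point, for every $v$.

By induction over rounds, the $q$-component of each active query equals $q_t^\lambda$. Indeed, inactive samples return $0$, and earlier replies have no component in the current space $\mathcal Y_m$. By (1), the $q$-component of the current reply is therefore $n(\chi e+\varsigma\tau_m)$, as in (2).

**Part 4: No chain is finished.** Let $\lambda$ be blocked. A reply has a nonzero $v^i$-component only if it is active and $\psi_i(r_t^\lambda)\ne0$. For $i<I$ there are at most $25i/26<i$ such replies, and for $i=I$ there are at most $2T<I$. By Lemma 3.2(2), each reveals at most one further coordinate of $v^i$. Thus every point of $\mathrm{Span}(2^\lambda)$ has $v_i^i=0$ for all $i$.

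Consider such a point. If $r\le2$, then $\partial_af=1$ because $F_1(0)=0$. If $r>2$, then some $\psi_i(r)\ge1/2$, and Lemma 3.2(3) gives $\|\nabla_{v^i}f\|>1/6$.

The expected number of successful values of $\lambda$ is therefore at most $83\,\mathbf EN+T/n=167T/n$. Fix values of the $R_i$ for which this bound holds.

**Part 5: Finite dimension.** Only finitely many replies are possible over all samples, coefficients and $\lambda\in\Lambda$. Restrict $y$ to the span of their $\mathcal Y$-components. This preserves all runs and all derivatives in $a$ and $v$, and increases none of the problem's constants. ∎

## 5 Accelerated Version: The Role of Projection

In this section $\mathcal K$ is a compact convex set of diameter $D$, and the assumptions are needed only on $\mathcal K$. To separate projected from unprojected methods, we need a projected method that attains $\mathcal R_{\rm cvx}(T)$ without knowing the noise.

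[DL, Thm. 5.2] asserts this for $\mu^2$-ExtraSGD with $\eta=1/(2L)$, and asserts convergence for every $\eta\le1/(2L)$. Its proof uses a martingale bound that requires $x_t$ to be chosen before $z_t$. In that algorithm, however, $x_t$ depends on $z_t$ through the hint. The resulting bias need not vanish.

**Theorem 5.1.** *Let $\eta\in(0,1/2]$. There are an interval $\mathcal K$ and a distribution over two convex 1-smooth quadratics for which $\mu^2$-ExtraSGD, started at $0$ with $\alpha_t=t+1$ and $\beta_t=1/\alpha_t$, satisfies*
$$\limsup_{T\to\infty}\ \mathbf Ef(x_T)-\min_{\mathcal K}f>0 .$$

The rate can be recovered by placing the estimator of [DL] inside the accelerated scheme of Lan (2012). Choquette-Choo et al. (2024) use a similar combination for private optimization, and the limit $\eta\to\infty$ is a version of one-sample Frank–Wolfe (Zhang et al., 2020). Let $u_0=w_0\in\mathcal K$ and $\gamma_t=2/(t+1)$, and set
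$$\begin{aligned}x_t&=(1-\gamma_t)u_{t-1}+\gamma_tw_{t-1},&d_t&=\nabla f(x_t;z_t)+(1-\tfrac1t)\big(d_{t-1}-\nabla f(x_{t-1};z_t)\big),\\ w_t&=\Pi_{\mathcal K}(w_{t-1}-\eta\,t\,d_t),&u_t&=(1-\gamma_t)u_{t-1}+\gamma_tw_t .\end{aligned}$$

**Theorem 5.2.** *For convex $f$ and every $\eta>0$,*
$$\mathbf Ef(u_T)-\min_{\mathcal K}f\le\frac{D^2}{\eta T^2}+\Big(2L-\frac1\eta\Big)_+\frac{D^2}{T}+\frac{2\tilde\sigma D}{\sqrt T}.$$

**Stability with projection.** With $\eta=1/(2L)$ this is $O(\mathcal R_{\rm cvx}(T))$ at every noise level, which Thm. 4.3(b) excludes without projection. On the instance of Thm. 4.2, take $\mathcal K$ to be the ball of radius $4$. Then $T=O(n)$ samples suffice for *every* $\eta\ge n^{-2}$. Without the projection, this budget gives every fixed-step method a stability ratio of $O(1)$.

## 6 Conclusion

In the worst case, no predetermined combination of gradients covers a range of learning rates substantially more cheaply than grid search. A non-convex analogue of $\mu^2$-SGD with the same oracle must therefore use a nonlinear operation, such as normalization or an adaptive step.

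Two questions remain. The first is whether the doubly logarithmic gap in the convex case is real. The second concerns Thm. 4.3(a), whose instances vary both $\sigma$ and $\sigma_L$ and have samples that are $O(L)$-smooth only in mean square. We do not know the price when only $\sigma$ is unknown, or when every sample must be $L$-smooth.

## A Proofs for Section 3

### A.1 Proof of Lemma 3.1

Fix a vector $c\in\mathbb R^S$. For an active round $i$ with queries $s,t$, put
$$\delta_i=\|q_s^\lambda-q_t^\lambda\|,\qquad\beta_i=\exp(-\delta_i^2/2),\qquad A_i=c_s\chi(q_s^\lambda)+c_t\chi(q_t^\lambda),$$
$$V_i=\|c_s\tau_{m_s}(q_s^\lambda)+c_t\tau_{m_s}(q_t^\lambda)\|^2=\tfrac{1+\beta_i}2(c_s+c_t)^2+\tfrac{1-\beta_i}2(c_s-c_t)^2 .$$
The labels are distinct, so the combination of the brackets in (2) with coefficients $c$ has squared norm
$$W(c)=\Big(\sum_iA_i\Big)^2+\sum_iV_i .$$
Primes will denote the same quantities at $\lambda'$.

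The function $\chi$ is 1-Lipschitz with values in $[0,1]$, and $\min(1,\delta_i^2)\le3(1-\beta_i)$. Hence
$$A_i^2\le2(c_s+c_t)^2+\tfrac12(c_s-c_t)^2\min(1,\delta_i^2)\le4V_i,$$
and likewise $A_i'^2\le4V_i'$.

Suppose that $\delta_i'\ge\delta_i$ for every round in the support of $c$. Then $0<\beta_i'\le\beta_i\le1$, which gives $V_i\le2V_i'$. Since $A_i\ne A_i'$ in at most $k$ rounds, Cauchy–Schwarz yields
$$\Big|\sum_iA_i-\sum_iA_i'\Big|\le(2\sqrt2+2)\sum_{i:A_i\ne A_i'}\sqrt{V_i'}\le5\Big(k\sum_iV_i'\Big)^{1/2}.$$
Consequently,
$$W(c)\le2\Big(\sum_iA_i'\Big)^2+(50k+2)\sum_iV_i'\le52k\,W'(c).\tag{4}$$

We now prove $\delta_i'\ge\delta_i$ by induction over active rounds. If round $i$ has queries $s,t$, the vector $c=(h_{su}-h_{tu})_{u\in S}$ is supported on earlier rounds, so (4) applies to it. Thus
$$\delta_i'^2=4^{\lambda'}n^2W'(c)\ge\frac{4^{\lambda'-\lambda}}{52k}\,\delta_i^2\ge\delta_i^2 .$$
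So (4) holds for every $c$. Taking $c=(h_{tu})_{u\in S}$ proves the lemma. ∎

### A.2 Proof of Lemma 3.2

Let $\Gamma(s)=1-\Theta(2s-1)$, with $\Theta$ as in Sec. 4.1. It equals $1$ for $s\le1/2$, vanishes for $s\ge1$, and has $|\Gamma'|\le4$. Put
$$\ell_j=32^{k-j},\qquad c_j=\cos(v_j/\ell_j),\qquad s_j=\sum_{l<j}c_l^2,\qquad F_k(v)=\sum_{j=1}^k\ell_j\sin(v_j/\ell_j)\,\Gamma(s_j).$$
Clearly $F_1=\sin$ and $|F_k|\le32^k$. Differentiating gives
$$\partial_lF_k=c_l\big(\Gamma(s_l)+\zeta_l\big),\qquad\zeta_l=-2\sin(v_l/\ell_l)\sum_{j>l}\frac{\ell_j}{\ell_l}\sin(v_j/\ell_j)\,\Gamma'(s_j).$$
Here $|\zeta_l|\le8/31<1/2$, and $\partial_lF_k=0$ whenever $s_l\ge1$. This proves item 2, because $v_j=0$ gives $c_j=1$. It also bounds the gradient, because $\sum_{l:s_l<1}c_l^2\le2$.

For the Hessian,
$$|\partial_l\partial_mF_k|\le C\sum_{j\ge\max(l,m)}\frac{\ell_j}{\ell_l\ell_m}\le\frac{2C}{\sqrt{\ell_l\ell_m}}$$
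with an absolute $C$. The sum of these bounds over $l,m$ is $O(1)$, which completes item 1.

Finally, let $v_k=0$, so that $\sum_lc_l^2\ge1$. The indices with $s_l\le1/2$ form an initial segment on which $\sum c_l^2>1/2$. On that segment $|\partial_lF_k|\ge|c_l|/2$. Hence $\|\nabla F_k\|\ge8^{-1/2}>1/3$. ∎

## B Proof of Thm. 4.2

**Part 1: The instance.** Let $H$ be the one-sided Huber function, with $H(0)=0$ and $H'(u)=\min(1,\max(u,0))$. Put $\delta=|\Lambda|^{-1/2}$. With one additional real variable $v$, define
$$U(q)=\delta H(r-3),\qquad G(q)=H(a+3)+U(q),\qquad f(q,v)=G(q)+H\big(1+v-G(q)\big).$$
The map $(g,v)\mapsto g+H(1+v-g)$ is convex and nondecreasing in $g$, and $G$ is convex. So $f$ is convex. Its gradient is bounded and Lipschitz with absolute constants, and so is the gradient of $U/\delta$.

The minimum value $0$ is attained at $(a,y,v)=(-3,0,-1)$, which has norm below $4$. Since $H(u)\ge u-1/2$, we have $f\ge1/2$ whenever $v=0$.

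An active sample has loss $n(f-U+\varsigma\phi_m)$. With probability $\delta^2/n$, a sample is instead *exceptional* and has loss $nU/\delta^2$. All other samples have loss $0$. The mean is $f$. Each of the two nonzero types contributes $O(n)$ to $\sigma^2$ and $\sigma_L^2$, and every sample is $O(n/\delta)$-smooth.

**Part 2: Counting learning rates.** Exceptional samples contribute at most $|\Lambda|\,T\delta^2/n=T/n$ to the sum in the theorem. For large $M$, repeated labels also contribute at most $T/n$. Suppose neither occurs, and consider (2) with $\chi(q)=H'(a+3)$.

If $r\le1$ or $r\ge6/\delta$, then $G>1$. Near such a point with $v=0$, we have $f-U=H(a+3)$. Suppose no $r_t^\lambda$ lies in $(1,6/\delta)$. By the induction in Part 3 of Sec. 4.1, the true run follows (2) and no reply has a $v$-component. Then $f\ge1/2$ on the whole span.

Suppose $r_t^\lambda$ and $r_t^{\lambda'}$ both lie in $(1,6/\delta)$. Lemma 3.1 with $k=N$ gives $4^{|\lambda'-\lambda|}\le1872N|\Lambda|$. If $N\le|\Lambda|$, each $t$ therefore accounts for at most $7+\log_2|\Lambda|$ values of $\lambda$. So at most $N(7+\log_2|\Lambda|)$ values succeed. This bound is trivial if $N>|\Lambda|$.

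Take expectations, add $2T/n$, and pass to finite dimension as in Sec. 4.1. ∎

## C Grid Search and Proof of Thm. 4.3

**Part 1: Upper bounds.** We use SARAH (Nguyen et al., 2017) and its standard analysis. Let $x_1=0$, and let $d_1$ average $B$ stochastic gradients at $0$. Using fresh samples, set
$$x_{t+1}=x_t-\gamma d_t,\qquad d_{t+1}=d_t+\nabla f(x_{t+1};z)-\nabla f(x_t;z)\qquad(t\le B).$$
The error $\epsilon_t=d_t-\nabla f(x_t)$ is a martingale, so
$$\mathbf E\|\epsilon_t\|^2\le\frac{\sigma^2}B+\sigma_L^2\gamma^2\sum_{s<t}\mathbf E\|d_s\|^2 .$$
Smoothness gives
$$f(x_{t+1})\le f(x_t)-\tfrac\gamma2\big(\|\nabla f(x_t)\|^2+(1-L\gamma)\|d_t\|^2-\|\epsilon_t\|^2\big).$$
Let $\gamma^*=1/(2L+2\sigma_L\sqrt B)$ and $\gamma\in[\gamma^*/2,\gamma^*]$. Then $L\gamma+\sigma_L^2\gamma^2B\le1$, and summing yields
$$\mathbf E\min_{t\le B}\|\nabla f(x_t)\|^2\le\frac{2\Delta}{\gamma B}+\frac{\sigma^2}B\le8\mathcal R(B).$$

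For the parameters of Thm. 4.1, Markov's inequality shows that $B=O(n)$ gives success probability at least $1/2$. Restart with the steps $\gamma^*2^{-j}\eta/\eta^{\min}$ for $0\le j\le\lceil\log_2\rho\rceil$. This covers every $\eta\in[\eta^{\min},\rho\eta^{\min}]$ with $O(n\log2\rho)$ samples.

If $\sigma_L\le L$, one of $O(\log T)$ steps of the form $2^{-j}/(2L)$ lies in $[\gamma^*/2,\gamma^*]$. Taking $B=\Theta(T/\log T)$ proves the upper bound in (a).

For comparison with (b), the unconstrained method of Lan (2012) is fixed-step. With base rate $\gamma\le c/L$, its excess loss after $B$ steps is $O(D^2/(\gamma B^2)+\gamma\sigma^2B)$. A dyadic grid on $[c/(LB^2),c/L]$ therefore attains $O(\mathcal R_{\rm cvx}(T/\log T))$. When $\sigma>LD\sqrt B$, the origin already does.

**Part 2: Rescaling.** Absorb the given learning rate into the coefficients. For $\mu,\alpha>0$, put
$$\tilde f(x;z)=\alpha f\big(x\sqrt{\mu/\alpha};z\big).$$
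Running the method on $\tilde f$ is equivalent to running it on $f$ with $\eta=\mu$. The rescaling multiplies values by $\alpha$ and distances by $\sqrt{\alpha/\mu}$. It multiplies gradients and $\sigma$ by $\sqrt{\mu\alpha}$, and all smoothness constants and $\sigma_L$ by $\mu$.

**Part 3: Lower bound in (a).** Take
$$n=\lceil C_1T/\log T\rceil,\qquad\Lambda=\{\lambda\in\mathbb Z:L/n\le2^\lambda\le L/(C_0\sqrt n)\}.$$
For large $T$ we have $|\Lambda|\ge\frac13\log_2T$. If the constant $C_1$ is large enough, Thm. 4.1 gives some $\mu=2^\lambda$ at which the method fails with probability at least $1/2$.

Rescale with $\alpha=\Delta/5$. The new objective is $L$-smooth and has gap at most $\Delta$. Its noise parameters are $\sigma_L=\mu\sqrt{C_0n}\le L$ and $\sigma^2=C_0n\mu\Delta/5$. Since $\mu\ge L/n$, we get $\mathcal R(n)=O(\mu\Delta)$, and hence $\mathcal R(T/\log T)=O(\mu\Delta)$. On the failure event, the squared gradient norm is at least $\mu\Delta/180$ throughout the span.

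**Part 4: Lower bound in (b).** Take
$$n=\lceil C_1T\log\log T/\log T\rceil,\qquad\Lambda=\{\lambda\in\mathbb Z:L/n^2\le2^\lambda\le L/n^{3/2}\}.$$
Here $|\Lambda|=\Theta(\log T)$. For large $C_1$, Thm. 4.2 gives some $\mu=2^\lambda$ with failure probability at least $1/2$.

Rescale with $\alpha=\mu D^2/16$. A minimizer now has norm at most $D$. For large $T$, every sample has smoothness at most $\mu C_0n\sqrt{|\Lambda|}\le L$. Also $\tilde\sigma=O(\mu D\sqrt n)$ and $\mu\ge L/n^2$, so $\mathcal R_{\rm cvx}(n)=O(\mu D^2)$. On the failure event, the excess loss is at least $\mu D^2/32$ throughout the span. ∎

## D Proof of Thm. 5.1

Write $\gamma_t=\alpha_t/(\alpha_1+\dots+\alpha_t)$. For $t\ge2$, the updates of [DL, Alg. 2] are
$$\begin{aligned}\hat x_t&=x_{t-1}+\gamma_t(y_{t-1}-x_{t-1}),&\alpha_t\hat d_t&=\alpha_t\nabla f(\hat x_t;z_t)+\alpha_{t-1}\big(d_{t-1}-\nabla f(x_{t-1};z_t)\big),\\ w_t&=\Pi_{\mathcal K}(y_{t-1}-\eta\alpha_t\hat d_t),&x_t&=x_{t-1}+\gamma_t(w_t-x_{t-1}),\\ d_t&=\hat d_t+\nabla f(x_t;z_t)-\nabla f(\hat x_t;z_t),&y_t&=\Pi_{\mathcal K}(y_{t-1}-\eta\alpha_td_t).\end{aligned}$$
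Let $z$ be a uniform sign. For a small $\omega\in(0,1)$, let
$$f(x;z)=\tfrac14(1+\omega z)x^2+zx,\qquad\text{so that}\qquad f(x)=x^2/4 .$$

First omit the projections. Put $P_t=\eta\alpha_td_t$, $\hat P_t=\eta\alpha_t\hat d_t$, $\kappa_t=\eta(1+\omega z_t)$ and $c_t=\alpha_t\gamma_t=2+O(1/t)$. The updates become
$$\begin{aligned}\hat P_t&=P_{t-1}+\tfrac{\kappa_t}2\big(c_ty_{t-1}-(c_t-1)x_{t-1}\big)+\eta z_t,&w_t&=y_{t-1}-\hat P_t,\\ P_t&=(1-c_t\kappa_t/2)\hat P_t,&y_t&=y_{t-1}-P_t.\end{aligned}\tag{5}$$

**Part 1: The iterates are bounded.** Let $V_t=(P_t,\ y_t-x_t/2)$. By (5),
$$V_t=M(\kappa_t)V_{t-1}+O\Big(1+\frac{|V_{t-1}|+|x_{t-1}|}t\Big),\qquad M(\kappa)=\begin{pmatrix}1-\kappa&\kappa(1-\kappa)\\ \kappa-1&1-\kappa(1-\kappa)\end{pmatrix},$$
and $w_t=x_{t-1}/2+O(1+|V_{t-1}|+|x_{t-1}|/t)$.

The matrix $M(\eta)$ has determinant $1-\eta\in(0,1)$ and positive trace $1+(1-\eta)^2<1+\det M(\eta)$. Its spectral radius is therefore below $1$, so it is a strict contraction in some norm. Use that norm, and choose $\omega$ small enough that both possible matrices $M(\kappa_t)$ are strict contractions. Then there are $\theta<1$ and $C$ such that, for all large $t$,
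$$|V_t|\le\theta|V_{t-1}|+C\Big(1+\frac{|x_{t-1}|}t\Big),\qquad|x_t|\le\Big(1-\frac{\gamma_t}3\Big)|x_{t-1}|+C\gamma_t\big(1+|V_{t-1}|\big).$$

Fix $t_0\ge12C^2/(1-\theta)$ beyond which these inequalities hold. For every $R\ge\max(1,2C/(1-\theta))$, the region $\{|V|\le R,\ |x|\le6CR\}$ is invariant after time $t_0$. Choose $R$ so that it contains the finitely many possible states at time $t_0$.

All iterates are thus bounded, uniformly over time and samples. Let $\mathcal K$ be an interval containing them and $0$. The projections are then inactive.

**Part 2: The mean does not tend to the minimizer.** Suppose $\mathbf Ex_t\to0$. We have $w_t=x_{t-1}+(x_t-x_{t-1})/\gamma_t$, where $1/\gamma_t$ has bounded increments. Summation by parts shows that the Cesàro means of $\mathbf Ew_t$ tend to $0$. So do those of $\mathbf EP_t=\mathbf E(y_{t-1}-y_t)$, because $y_t$ is bounded.

The sign $z_t$ is independent of the state at time $t-1$. So (5) gives
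$$\mathbf Ew_t=(1-\eta)\mathbf Ey_{t-1}-\mathbf EP_{t-1}+o(1),$$
and the Cesàro means of $\mathbf Ey_t$ also tend to $0$. Finally, (5) gives
$$\mathbf EP_t=(1-\eta)\mathbf EP_{t-1}+\mathbf E[\kappa_t(1-\kappa_t)]\,\mathbf Ey_{t-1}-\eta^2\omega+o(1).$$
Taking Cesàro means yields $\eta^2\omega=0$, a contradiction. Hence
$$\limsup_T\mathbf Ef(x_T)\ge\limsup_T(\mathbf Ex_T)^2/4>0 .\qquad∎$$

## E Proof of Thm. 5.2

**Part 1: Estimation error.** We follow the proof of [DL, Thm. 4.1]. The point $x_t$ is determined before $z_t$, and $\|x_t-x_{t-1}\|\le(\gamma_t+\gamma_{t-1})D\le4D/t$. With $\epsilon_t=d_t-\nabla f(x_t)$,
$$t\epsilon_t-(t-1)\epsilon_{t-1}=\xi(x_t;z_t)+(t-1)\big(\xi(x_t;z_t)-\xi(x_{t-1};z_t)\big).$$
These are martingale differences with second moment at most $\tilde\sigma^2$. Hence $\mathbf E\|t\epsilon_t\|\le\tilde\sigma\sqrt t$.

**Part 2: Optimization error.** Let $w^*$ minimize $f$ on $\mathcal K$, and put $E_t=\frac{t(t+1)}2\big(f(u_t)-f(w^*)\big)$. Since $u_t-x_t=\gamma_t(w_t-w_{t-1})$, smoothness and convexity give
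$$E_t\le E_{t-1}+t\langle\nabla f(x_t),w_t-w^*\rangle+L\|w_t-w_{t-1}\|^2 .$$
The projection satisfies
$$2\eta\,t\langle d_t,w_t-w^*\rangle\le\|w_{t-1}-w^*\|^2-\|w_t-w^*\|^2-\|w_t-w_{t-1}\|^2 .$$
Substitute $\nabla f(x_t)=d_t-\epsilon_t$, sum over $t$, and take expectations:
$$\mathbf EE_T\le\frac{D^2}{2\eta}+T\Big(L-\frac1{2\eta}\Big)_+D^2+\tilde\sigma D\,T^{3/2}.$$
Dividing by $T(T+1)/2\ge T^2/2$ proves the theorem. ∎
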